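# A Complete Comparison of Graph Neural Network Extensions and Their Combinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papp and Wattenhofer compared four ways of strengthening Graph Neural Networks: subgraph counts, preprocessed neighborhoods, node markings, and higher-order Weisfeiler-Leman (WL) tests. We determine every expressiveness relation between these extensions, and between all hybrid models that use them together. Each hybrid has a profile of four integers, and one hybrid is subsumed by another exactly when its profile is coordinatewise no larger. The criterion is the same for node and graph classification. Moreover, a finite ensemble subsumes a hybrid only if one of its members does. The central threshold is that $w$-WL with preprocessed $r$-hop neighborhoods subsumes subgraph counts up to size exactly $w+r+1$, and no fixed number of markings raises this value.

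## 1 Introduction

Message passing Graph Neural Networks (GNNs) cannot distinguish more graphs than the 1-WL test [11, 17]. Many extensions overcome this limit, and choosing among them requires knowing which ones make others redundant.

Papp and Wattenhofer [13] arranged the main approaches into four hierarchies. The model $S_k$ counts subgraphs on up to $k$ nodes, $N_k$ preprocesses $k$-hop neighborhoods, $M_k$ marks up to $k$ nodes, and $k$-WL refines colors of $k$-tuples. Their main result is a diagram of relations $A\succ B$, meaning that $A$ distinguishes some pair that $B$ does not. The diagram has gaps. It gives $S_{2k+2}\succ M_k$ and leaves smaller subgraphs open, and for graph classification it gives only $S_{2k+2}\succ N_k$.

Extensions can also be combined, which leads to a broader question: when can one combination be replaced by another? Pairwise results do not answer this. For example, neither $N_1$ nor 2-WL subsumes $S_4$, and we will see that running both side by side does not help. However, 2-WL run on the features of $N_1$ does subsume $S_4$.

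We answer the question for all parameters. Let $X(s,r,m,w)$ be the *hybrid* that computes the features of $S_s$ and $N_r$, marks up to $m$ nodes, and runs $w$-WL. We prove the following.

- The hybrid $X(s,r,m,w)$ is subsumed by $X(s',r',m',w')$ **if and only if**
$$w\le w',\qquad w+m\le w'+m',\qquad r\le r',\qquad s\le\max\{s',\,w'+r'+1\}.$$
Table 1 shows the special case of the original hierarchies.
- If none of finitely many hybrids subsumes a hybrid $A$, then a single pair of connected graphs is distinguished by $A$ and by none of them.
- In particular, $S_{k+3}\succ N_k$ and $S_3\succ M_k$ hold for both node and graph classification, on bounded-degree graphs with $O(k)$ nodes. Both subgraph sizes are optimal.
- For node classification, $S_3\succ M_k$ holds with three rounds of message passing, on graphs of size polynomial in $k$. Also, $S_3$ distinguishes graphs that individualization-refinement of any given depth does not, which answers a question in [16].

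| $A$ \ $B$ | $S_j$ | $N_j$ | $M_j$ | $j$-WL |
|---|---|---|---|---|
| $S_i$, $i\ge3$ | $i\le j$ | $i\le j+2$ | never | $i\le j+1$ |
| $N_i$, $i\ge1$ | never | $i\le j$ | never | never |
| $M_i$, $i\ge1$ | never | never | $i\le j$ | $i\le j-1$ |
| $i$-WL, $i\ge2$ | never | never | never | $i\le j$ |

*Table 1: The exact condition for $B$ to subsume $A$. Section 2 discusses the entries that were known.*

## 2 Related Work

The closest work is [13]. It gives all the "never" entries of Table 1 except the one for $S_i$ and $M_j$, as well as the containment of $S_{k+2}$ in $N_k$. It also states $S_{k+3}\succ N_k$ for node classification; see Section 6.4.

Markings have since been compared thoroughly with WL. Qian et al. [14] show that $k$ ordered marks are subsumed by $(k+1)$-WL and are incomparable with $k$-WL. Zhou, Wang and Zhang [19] study ordered marks on top of higher-order WL. Raßmann, Schindling and Schweitzer [15] classify the related logics with reusable and non-reusable variables. Our first two inequalities are the counterpart of these results for unordered marks. We show that they remain necessary whatever preprocessing the other model receives.

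Subgraph counts were proposed as features in [2]. Their relation to WL is governed by treewidth [1, 12], which gives the last entry in the first row of Table 1. Barceló et al. [1] show that GNNs with triangle counts determine homomorphism counts of trees with triangles attached. Zhang et al. [18] show that $k$ marks determine such counts only for patterns that become forests after $k$ deletions. The bare relation $S_3\succ M_k$ can therefore also be derived by combining these two works.

To our knowledge, the threshold $w+r+1$, the four-parameter classification and the ensemble theorem are new. Our gadgets build on the parity graphs of Cai, Fürer and Immerman [3], in Fürer's form [9].

## 3 Standard GNNs and WL Tests

### 3.1 Graphs and colors

Input graphs are finite, simple and connected, and have no input features. The *$r$-ball* of $u$ is the subgraph induced by the nodes at distance at most $r$ from $u$, rooted at $u$.

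We use the folklore indexing of WL, so 1-WL is color refinement. For node-colored graphs, $(G,u)\equiv_w(H,v)$ means that $w$-WL gives $(u,\dots,u)$ and $(v,\dots,v)$ the same color in every round. The number of rounds is unrestricted. Thus a containment may cost extra rounds, while a separation holds however many rounds the weaker model runs.

### 3.2 The limits of WL

The *bijective pebble game* is played on two colored graphs with a fixed number of pebble pairs. In each round, Spoiler picks up a pair, Duplicator names a bijection $f$ between the node sets, and Spoiler places the pair on some $(x,f(x))$. Duplicator wins if the pebbles always form a color-preserving partial isomorphism. We use two known facts.

**Fact 3.1** ([3, 10]). *If Duplicator wins with $w+1$ pairs, one of which starts on $(u,v)$, then $(G,u)\equiv_w(H,v)$. For $w\ge2$ the converse holds.*

**Fact 3.2** ([6, 7]; see also [8] for rooted counts). *Let $F$ be a connected, colored, rooted graph of treewidth at most $w$. The number of color-preserving homomorphisms $F\to G$ that send the root to $u$ depends only on the $\equiv_w$-class of $(G,u)$.*

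**Lemma 3.3.** *Suppose a further coloring of $G$ and $H$ gives equal values to all $\equiv_w$-equivalent nodes. Then adding it to the initial colors does not change $\equiv_w$ on these graphs.*

*Proof.* For $w=1$, the classes form the coarsest equitable partition of $G\sqcup H$ that refines the initial colors, and this partition also refines the new colors. For $w\ge2$, every pair $(x,f(x))$ offered by a winning strategy is itself a winning position. By Fact 3.1, the strategy therefore preserves the new colors. ∎

A *pattern* is a connected rooted graph with a condition on each node. A *match* is a homomorphism whose images satisfy the conditions. Lemma 3.3 and Fact 3.2 give the following.

**Corollary 3.4.** *Suppose a pattern has treewidth at most $w$, and each condition depends only on the $\equiv_1$-class of the image. Then the existence of a match rooted at $u$ depends only on the $\equiv_w$-class of $u$.*

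## 4 GNN Extension Hierarchies

### 4.1 Features and markings

Let $s\ge2$ and $r\ge0$. The *$(s,r)$-feature* of a node $u$ has two parts. The first gives, for each connected graph on at most $s$ nodes, the number of its induced copies that contain $u$. In particular, it includes the degree of $u$. The second is the isomorphism type of the $r$-ball of $u$.

A *marking* is a set $T$ of nodes. In the colored graph $G^T$, each node carries its feature, computed in the unmarked graph, and a bit for membership in $T$.

### 4.2 $X(s,r,m,w)$: Hybrid GNNs

Let $m\ge0$ and $w\ge1$. The hybrid $X(s,r,m,w)$ uses $(s,r)$-features and embeds $u$ as the multiset
$$\{\!\{\,(\,|T|,\ \text{the }\equiv_w\text{-class of }(G^T,u)\,)\ :\ T\subseteq V(G),\ |T|\le m\,\}\!\}.$$
It embeds a graph as the multiset of its node embeddings. This describes an injective, and hence most expressive, implementation. Rooting the balls and labeling runs by $|T|$ are both variants described in [13, Appendix A].

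The *profile* of this hybrid is
$$\pi=\big(w,\ \ w+m,\ \ r,\ \ \max\{s,\,w+r+1\}\big).$$
The original hierarchies are the following special cases.

| Model | Hybrid | Profile |
|---|---|---|
| $S_k$ | $X(k,0,0,1)$ | $(1,1,0,k)$ |
| $N_k$ | $X(2,k,0,1)$ | $(1,1,k,k+2)$ |
| $M_k$ | $X(2,0,k,1)$ | $(1,k+1,0,2)$ |
| $k$-WL | $X(2,0,0,k)$ | $(k,k,0,k+1)$ |

We write $A\subseteq B$, and say that $B$ *subsumes* $A$, if equal node embeddings under $B$ imply equal node embeddings under $A$. The same implication then holds for graph embeddings.

## 5 Discussion of hybrid GNNs

There are two ways to exchange one resource for another. The first is that radius and WL dimension add up when counting subgraphs.

**Lemma 5.1.** *If the initial colors include the $r$-balls, then the $\equiv_w$-class of a node determines its $(w+r+1,\,r)$-feature.*

*Proof.* Let $F$ be a connected rooted graph on at most $w+r+1$ nodes. We first show that the class of $u$ determines the number of homomorphisms from $F$ rooted at $u$.

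If every node of $F$ is within distance $r$ of the root, then the image lies in the $r$-ball of $u$, which is known. Otherwise, $F$ contains a shortest path on $r+2$ nodes. This path is induced, and at most $w-1$ nodes lie outside it. Adding these nodes to every bag of a decomposition of the path shows that $F$ has treewidth at most $w$. Fact 3.2, summed over all colorings of $F$, now applies.

By Möbius inversion over added edges and node identifications (see [4]), the number of rooted induced embeddings of $F$ is a linear combination of such homomorphism counts. Summing over the choice of root and dividing by the number of automorphisms of the unrooted graph gives the number of induced copies that contain $u$. ∎

The second exchange is known for ordered marks [14, 19].

**Lemma 5.2.** $X(s,r,m+1,w)\subseteq X(s,r,m,w+1)$.

*Proof.* Suppose $(G,u)$ and $(H,v)$ have equal embeddings in the latter model. Then there is a size-preserving bijection $T\mapsto T'$ on markings of size at most $m$ with $(G^T,u)\equiv_{w+1}(H^{T'},v)$. This settles the runs with at most $m$ marks.

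Let $|T|=m$, and let $f$ be Duplicator's bijection when Spoiler takes a second of the $w+2$ pebble pairs. It maps unmarked nodes to unmarked nodes. Leaving this pair on $(x,f(x))$ for the rest of the game shows that
$$(G^{T\cup\{x\}},u)\equiv_w(H^{T'\cup\{f(x)\}},v).$$
In either graph, each marking of size $m+1$ arises exactly $m+1$ times by adding an unmarked node to a marking of size $m$. Hence these runs also give equal multisets. ∎

## 6 Comparison of expressiveness

Our main theorem says that these two exchanges, together with monotonicity, account for every containment.

**Theorem 6.1.** *Let $A,B_1,\dots,B_p$ be hybrids, with $p\ge1$.*

1. *If $\pi(A)\le\pi(B_i)$ coordinatewise for some $i$, then $A\subseteq B_i$.*
2. *Otherwise, there are connected graphs $G,H$ of equal size, each with a designated node $o$, such that $A$ distinguishes both the two nodes and the two graphs, while no $B_i$ distinguishes either.*

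Part 2 also covers an ensemble that concatenates the final outputs of the $B_i$.

*Proof of part 1.* Let $A=X(s,r,m,w)$ and $B_i=X(s',r',m',w')$, and put $s^*=\max\{s',w'+r'+1\}$. Then
$$A\subseteq X(s^*,r',m'+w'-w,w)\subseteq X(s^*,r',m',w')\subseteq B_i .$$
The first step only adds features and runs. The second applies Lemma 5.2 a total of $w'-w$ times. The third follows from Lemmas 5.1 and 3.3. ∎

For part 2, fix $A=X(s,r,m,w)$ and put $L=s+r+1\ge3$. We build gadgets that encode one bit, which $A$ can read and a given competitor cannot. We then join the gadgets so that only the parity of all the bits matters.

A *gadget pair* consists of two connected rooted graphs $Y_0,Y_1$ of equal size. For a connected rooted graph $C$, let $C\cdot Y_a$ be obtained by identifying the roots.

- The pair **fools** $(s',r',w')$ if, for every $C$, Duplicator wins the game with $w'+1$ pebble pairs on $C\cdot Y_0$ and $C\cdot Y_1$, colored by $(s',r')$-features, using only bijections that fix $C$ pointwise.
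- The hybrid $A$ **reads** the pair with $\mu$ marks if some pattern of treewidth at most $w$ has a root-to-root match in $Y_0$ under some marking of size $\mu$, but none in $Y_1$ under any marking of size at most $m$. The conditions may refer only to marks and $(s,r)$-features. Here the features are computed with a path of length $L$, the *stem*, attached to the root.

A pair that fools a triple also fools every coordinatewise smaller triple.

### 6.1 When $N_k$, $M_k$ and WL are superior

**Lemma 6.2.** *For $k,\ell\ge1$ there is a pair $\mathrm{Spoke}(k,\ell)$ that fools $(k+\ell,\ \ell-1,\ k)$. The hybrid $A$ reads it*

- *with no marks, if $\ell\le r$;*
- *with $\mu$ marks, if $\mu\in\{0,m\}$ and $k=w+\mu-1$.*

We take parity graphs over a subdivided clique and join every node to the root by a path of length $\ell$. This stretches the fully connected node used in [13, Theorem 6.2]. Balls of radius below $\ell$ do not reveal the parity, but the $\ell$-ball of the root does. The proof is in Appendix A.2.

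### 6.2 When $S_k$ is superior

The next gadget shows that Lemma 5.1 is tight for all parameters.

**Lemma 6.3.** *For $k\ge1$ and $\rho\ge0$ there is a pair $\mathrm{Lollipop}(k,\rho)$ that fools $(k+\rho+1,\ \rho,\ k)$. If $s\ge k+\rho+2$, then $A$ reads it with no marks. For $k=1$, both graphs have $8\rho+7$ nodes and maximum degree at most 5.*

Cliques cannot be hidden from balls of positive radius. For $\rho\ge1$ we therefore give both graphs the same cliques, and attach tails of length $\rho$ or $\rho-1$ to some clique nodes. A node's ball shows the length of its own tail, but not that of any other tail. In $Y_0$ each $(k+2)$-clique has zero or two long tails, while in $Y_1$ it has exactly one. Counting cliques together with a tail detects this difference. The proof is in Appendix A.3.

### 6.3 Combining the constructions

**Lemma 6.4.** *Suppose $A$ reads each pair in a list of $q\ge1$ gadget pairs, with at most $m$ marks in total. Then there are connected graphs $G,H$ of equal size, with designated nodes, that $A$ distinguishes at both node and graph level. A hybrid $X(s',r',m',w')$ distinguishes them at neither level if*

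1. *at least $2m'+2$ of the pairs fool $(s',r',w')$, or*
2. *$m'=0$ and at least one pair fools $(s',r',w')$.*

*If the gadgets have at most $n$ nodes and maximum degree at most $D$, then $G,H$ have $O(q(n+L))$ nodes and maximum degree at most $D+8$.*

The proof is in Appendices B and C. The idea is that every marking misses one of the fooling gadgets, and the difference between $G$ and $H$ can be moved there.

*Proof of Theorem 6.1, part 2.* Each competitor $B_i=X(s',r',m',w')$ satisfies at least one of the conditions below. Indeed, if (a), (b) and (d) fail, then $\pi(A)$ exceeds $\pi(B_i)$ in the last coordinate. Since $w+r+1\le w'+r'+1$ in that case, (c) holds.

| Case | Condition | Pair |
|---|---|---|
| (a) | $w'<w$ | $\mathrm{Spoke}(w-1,\ s'+r')$ |
| (b) | $r'<r$ | $\mathrm{Spoke}(s'+w',\ r)$ |
| (c) | $\max\{s',w'+r'+1\}<s$ | $\mathrm{Lollipop}(s-r'-2,\ r')$ |
| (d) | $w'+m'<w+m$ | $\mathrm{Spoke}(w+m-1,\ \ell)$ |

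Assign each competitor to one case that it satisfies. In cases (a)–(c), Lemmas 6.2 and 6.3 show that the listed pair fools $(s',r',w')$ and that $A$ reads it without marks. Put $2m'+2$ copies of this pair on the list.

All competitors in case (d), if there are any, share a single copy of the last pair. We choose $\ell\ge s'+r'$ for each of them. The hybrid $A$ reads this pair with $m$ marks, so it uses at most $m$ marks in total.

Now apply Lemma 6.4. Its first alternative handles cases (a)–(c). In case (d), part 1 gives $B_i\subseteq X(s',r',0,w+m-1)$, and the second alternative applies to this stronger hybrid. ∎

### 6.4 The limits of neighborhoods and markings

**Theorem 6.5.** *For every $k\ge1$, we have $S_{k+3}\succ N_k$ and $S_3\succ M_k$, at both node and graph level, on bounded-degree graphs with $O(k)$ nodes. Neither subgraph size can be reduced.*

*Proof.* Apply Lemma 6.4 to two copies of $\mathrm{Lollipop}(1,k)$ and to $2k+2$ copies of $\mathrm{Lollipop}(1,0)$, respectively. Optimality follows from Theorem 6.1. ∎

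The node-level example for $S_{k+3}\succ N_k$ in [13, Theorem 6.7] is a path that ends in a triangle. When all nodes carry features and $k\ge1$, the ball of the last path node shows the triangle, and message passing reports it. So that example does not suffice in the present model, and Theorem 6.5 supplies a replacement.

The chain for $S_3\succ M_k$ has a diameter that grows with $k$. This can be avoided at polynomial cost.

**Theorem 6.6.** *For every $k\ge2$, there are two 3-hop neighborhoods with $O(k^4\log^2k)$ nodes whose centers $S_3$ distinguishes within three rounds, but $M_k$ does not distinguish in any number of rounds.*

Marks can also be placed one after another. *Individualization-refinement* of depth $k$ runs color refinement, selects a color class based on the color histogram, and branches by individualizing each node of that class. It repeats this up to depth $k$. It distinguishes two graphs if the resulting trees, labeled by histograms, are not isomorphic.

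**Theorem 6.7.** *For every $k\ge1$, $S_3$ distinguishes two connected graphs that individualization-refinement of depth $k$ does not.*

Soeteman and ten Cate [16] show that their hierarchical ego GNNs of depth 1 distinguish graphs that individualization-refinement of depth 1 does not, and they leave larger depths open. Their depth-1 model can compute and propagate triangle counts. Theorem 6.7 thus gives the separation for every depth, with the GNN kept at depth 1. Both theorems are proved in Appendix D.

## A Proofs of Lemmas 6.2 and 6.3: the gadgets

### A.1 The common construction

Let $Q$ be $K_{k+2}$ or a subdivision of it. We call the original nodes $1,\dots,k+2$ *hubs*. For a node $v$ of $Q$ with incident edges $E(v)$, the *fiber* of $v$ consists of all pairs $(v,\alpha)$ with $\alpha\in\mathbb F_2^{E(v)}$. We join $(u,\alpha)$ and $(v,\beta)$ if $uv\in E(Q)$ and $\alpha_{uv}=\beta_{uv}$.

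The *parity* of $(v,\alpha)$ is the sum of the entries of $\alpha$. For $a\in\{0,1\}$, a node in the fiber of hub 2 is *$a$-good* if its parity is $a$. A node in any other fiber is $a$-good if its parity is 0. All remaining nodes are *bad*.

A *section* chooses one node from each fiber so that the choices are adjacent along every edge of $Q$. Each edge contributes twice to the sum of their parities, so this sum is 0. Hence the zero vectors form a section of 0-good nodes, but **there is no section of 1-good nodes**.

Both gadgets obtain $Y_a$ by adding a root $y$ and applying a rule to each fiber node. The rule depends only on the fiber and on whether the node is $a$-good. It either deletes the node or gives it a prescribed *attachment*. An attachment is a private, possibly empty graph joined only to that node and to $y$, possibly with an edge from the node to $y$.

The *cell* of $v$ consists of the surviving nodes of its fiber and their attachments. The *kind* of a node in a cell records $v$, the goodness of its fiber node, and its position in the attachment, where the fiber node itself counts as one position. In $C\cdot Y_a$, each node of $C$ has a kind of its own.

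For $z\in\mathbb F_2^{E(Q)}$, the *shift* by $z$ maps $(v,\alpha)$ to $(v,\alpha+z|_{E(v)})$. It preserves adjacency and changes parities in fiber $v$ by $\partial z(v)=\sum_{e\in E(v)}z_e$. We say that $z$ has its *defect* at hub $h$ if $\partial z=\mathbf 1_2+\mathbf 1_h$. In every fiber other than $h$, such a shift maps the 0-good nodes onto the 1-good nodes. It therefore extends to a kind-preserving isomorphism between $C\cdot Y_0$ and $C\cdot Y_1$ with cell $h$ removed, and this isomorphism fixes $C$.

**Lemma A.1.** *Suppose that, for every $C$, nodes of the same kind in $C\cdot Y_0$ and $C\cdot Y_1$ have isomorphic $\rho$-balls. Then the pair fools $(k+\rho+1,\rho,k)$.*

*Proof.* We adapt the usual strategy for parity graphs [3, 5]. Duplicator maintains a vector $z$ with defect at a hub $h$, such that cell $h$ has no pebble and all pebbles agree with the shift by $z$. She starts with $z=0$ and $h=2$.

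After Spoiler picks up a pair, at most $k$ pairs remain. The $k+1$ subdivided edges from $h$ to the other hubs share only $h$. So one of them, a path $P$ ending at a hub $h'$, has no pebble in any of its cells. The vector $z'=z+\mathbf 1_{E(P)}$ has its defect at $h'$ and agrees with $z$ on all pebbled cells.

Duplicator plays the shift by $z'$ on cell $h$, the shift by $z$ on the other cells, and the identity on $C$. If Spoiler chooses a node of cell $h$, she replaces $(z,h)$ by $(z',h')$. This maintains the invariant, so she wins while preserving kinds, and hence $\rho$-balls.

Every pair she offers is a winning position. By Fact 3.1 and Lemma 5.1, the same strategy preserves $(k+\rho+1,\rho)$-features. ∎

### A.2 Proof of Lemma 6.2

Obtain $Q$ by replacing each edge of $K_{k+2}$ with a path of length $2\ell$, and delete all bad nodes. A node in fiber $v$ has $2^{\deg_Q(u)-2}$ good neighbors in each adjacent fiber $u$, so its degree depends only on $v$. Add pendant leaves, in numbers depending only on $v$, so that different fibers have different degrees. Call the result $Z_a$. Then $Z_0\not\cong Z_1$, since an isomorphism would preserve fibers and hence sections.

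To form $Y_a$, join every node of $Z_a$, including the leaves, to $y$ by its own path of length $\ell$. With the stem attached, degrees still identify the fibers. Indeed, fiber nodes have degree between 3 and $|Z_a|$, the root has degree $|Z_a|+1$, and all other nodes of $Y_a$ have degree 2.

*Fooling.* We check the hypothesis of Lemma A.1 for $\rho=\ell-1$. Let $x\in C\cdot Y_0$ and $x'\in C\cdot Y_1$ have the same kind.

If they lie in cell $v$, choose a hub $h$ at distance at least $\ell$ from $v$ in $Q$, and any $z$ with defect at $h$. After the shift by $z$, the fiber nodes of $x$ and $x'$ differ by an even vector on $E(v)$. Any two edges at $v$ lie on a common cycle, so adding cycles to $z$ removes this difference without changing $\partial z$. If instead $x=x'\in C$, choose any $h$ and any $z$ with defect at $h$.

Extend the shift to cell $h$ by pairing its fiber nodes arbitrarily, each together with its attachment. This map sends $x$ to $x'$, and it is an isomorphism once the fiber nodes of $h$ are deleted.

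Every path from $x$ or $x'$ to that fiber has length at least $\ell$. Such a path either passes through $y$, or projects to a walk from $v$ to $h$ in $Q$. Hence the two $(\ell-1)$-balls avoid that fiber and are isomorphic.

*Reading when $\ell\le r$.* The nodes at distance exactly $\ell$ from $y$ induce $Z_a$ and one isolated stem node. The two roots thus have different features, and a one-node pattern suffices.

*Reading when $k=w+\mu-1$.* Start with $Q$, and require the image of each node $v$ to have the degree of fiber $v$. Split each of $\mu$ chosen hubs into one leaf per incident edge. These leaves keep the degree condition and must also be marked. Finally, join a new root to one node of each component by a path of length $\ell$. This pattern is a subdivided $K_{w+1}$ with trees attached, so its treewidth is at most $w$.

Marking the zero vectors in the $\mu$ chosen fibers gives a match in $Y_0$. Suppose there is a match in $Y_1$ with at most $m$ marks. If $\mu=m$, each chosen fiber needs a mark and so has exactly one. All leaves of a split hub then have the same image. For $\mu=0$ there are no split hubs. In either case the match gives a section of 1-good nodes, which is impossible. ∎

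### A.3 Proof of Lemma 6.3

Let $Q=K_{k+2}$. Delete the bad nodes of fibers $3,\dots,k+2$. In fibers 1 and 2, give each good node a pendant path of length $\rho$, and each bad node a pendant path of length $\rho-1$. If $\rho=0$, delete these bad nodes too. Join $y$ to all surviving nodes of fiber 1.

Every surviving node of another fiber has a good neighbor in fiber 1, so $Y_a$ is connected. For $k=1$, the size and degree bounds follow directly. Let $\Lambda$ be $K_{k+2}$ with a pendant path of length $\rho$. It has $k+\rho+2$ nodes. Fibers are independent sets, and the root and the added path nodes lie in no triangle. Hence the $(k+2)$-cliques of $Y_a$ are exactly its sections.

If $\rho=0$, the hypothesis of Lemma A.1 is trivial. A neighbor of $y$ lies in a copy of $\Lambda$ in $Y_0$, whereas $Y_1$ has no such copy. A one-edge pattern therefore reads the pair. From now on let $\rho\ge1$.

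*Fooling.* Call the last node of each pendant path of length $\rho$ a *tip*. Deleting all tips from $C\cdot Y_0$ or from $C\cdot Y_1$ gives the same graph $W$.

The shifts with $\partial z\in\{0,\mathbf 1_1+\mathbf 1_2\}$ extend to automorphisms of $W$ that fix $C$. They are transitive on each fiber of $W$: cycles give all even differences, and the edge $12$ changes the parity in fibers 1 and 2.

A tip lies in the $\rho$-ball of $x$ exactly when $x$ is on its path, counting the fiber node as part of the path. So the ball of a node other than a tip is its ball in $W$, plus its own tip if it has one. Two such nodes of the same kind are related by one of these automorphisms, and either both have a tip or neither does. Their balls are therefore isomorphic. The ball of a tip is a path of length $\rho$. Lemma A.1 now applies.

*Reading.* Let $C$ be the stem. By transitivity, all nodes of fiber 1 lie in the same number $\kappa>0$ of $(k+2)$-cliques of $W$, and in the same number $\lambda$ of induced copies of $\Lambda$ in $W$.

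If an induced copy of $\Lambda$ contains a tip, then the tip is its unique leaf. The copy thus consists of the tip's whole path and a clique through the corresponding fiber node. Conversely, each clique gives one such copy for each of its good nodes in fibers 1 and 2.

In any section, the nodes in fibers 1 and 2 have equal parity, since all the others are even. In $Y_0$, both or neither of them is good. In $Y_1$, exactly one is good. An even node of fiber 1 therefore lies in $\lambda+2\kappa$ copies of $\Lambda$ in $C\cdot Y_0$. Every node of fiber 1 lies in $\lambda+\kappa$ copies in $C\cdot Y_1$. The pattern that asks for a neighbor of the root with count $\lambda+2\kappa$ reads the pair. ∎

## B Proof of Lemma 6.4: the chain construction

Let the pairs be $(Y_0^i,Y_1^i)$ for $i=1,\dots,q$. For $t\in\mathbb F_2^q$, define $G(t)$ as follows.

- The *gates* are the triples $(i,b,c)$ with $b,c\in\mathbb F_2$, where $b=0$ if $i=1$ and $c=0$ if $i=q$.
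- Gate $(i,b,c)$ is adjacent to every gate $(i+1,c,d)$. A node $o$ is adjacent to the gates with $i=1$.
- Gate $(i,b,c)$ is joined by a path of length $L$ to the root of its own copy of $Y^i_{b+c+t_i}$.
- Each gate receives $D+1$ pendant leaves, and $o$ receives $D+6$.

*Layer* $i$ consists of the gates with index $i$, together with their leaves, stems and gadgets. Layer 0 consists of $o$ and its leaves. Let $e_i$ be the $i$-th unit vector, and put $G=G(0)$ and $H=G(e_1)$. The size and degree bounds are immediate. We identify $G$ and $G(e_i)$ outside layer $i$.

**Lemma B.1.** *For $i\le j$, there is an isomorphism $G(e_i)\to G(e_j)$ that preserves every layer and is the identity on the layers outside $[i,j]$.*

*Proof.* Let $\delta_h=1$ for $i\le h<j$, and $\delta_h=0$ otherwise. Map $(h,b,c)$ to $(h,b+\delta_{h-1},c+\delta_h)$. This preserves adjacency between gates. Since $\delta_{h-1}+\delta_h=(e_i+e_j)_h$, corresponding gates carry the same gadget. ∎

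**Lemma B.2.** *Under $A$, the embedding of $o$ in $G$ differs from that of every node of $H$.*

*Proof.* In both graphs, $o$ is the only node of degree at least $D+7$, and the gates are the other nodes of degree above $D+1$. The index of a gate is its distance from $o$. The gadget nodes are exactly those at distance at least $L$ from all gates. Color refinement determines all these properties. Since $L>\max\{s-1,r\}$, the features of gadget nodes are those used in the definition of reading.

Let $F_i$ be the pattern that reads pair $i$. Take a path $g_0,g_1,\dots,g_q$ rooted at $g_0$, and for $i\ge1$ join $g_i$ to the root of $F_i$ by a path of length $L$. Keep the conditions of $F_i$. Also require $g_0$ to map to $o$, each other $g_i$ to a gate of index $i$, and all nodes of $F_i$ to gadget nodes. This pattern has treewidth at most $w$. It matches $G$ along the gates $(i,0,0)$, under a marking $T$ of size at most $m$.

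Suppose it matches $G(t)$ under a marking of size at most $m$, with $g_i\mapsto(i,b_i,c_i)$. The only gadget node within distance $L$ of this gate is the root of its own gadget. Since $F_i$ is connected, it maps into that gadget, root to root. The gadget must then be $Y_0^i$, so $b_i+c_i+t_i=0$.

We also have $b_1=c_q=0$ and $c_i=b_{i+1}$. Summing gives $\sum_i t_i=0$, which fails for $H$. By Corollary 3.4, the class of $(G^T,o)$ occurs at no node in any run on $H$. ∎

Thus $A$ distinguishes both the nodes and the graphs. We now turn to $B=X(s',r',m',w')$ and color all graphs with $(s',r')$-features.

**Lemma B.3.** *Suppose pair $i$ fools $(s',r',w')$. Give the nodes outside layer $i$ arbitrary extra colors, identically in $G$ and $G(e_i)$. Then $(G,u)\equiv_{w'}(G(e_i),u)$ for every $u$ outside layer $i$, and the two graphs have equal multisets of $\equiv_{w'}$-classes.*

*Proof.* Exchange the gadgets of layer $i$ one at a time. Each step replaces some $C\cdot Y_a^i$ by $C\cdot Y_{1-a}^i$. Duplicator wins while fixing $C$, so she also preserves the extra colors. By Fact 3.1, her first bijection preserves $\equiv_{w'}$-classes, and it fixes $u$. Compose these bijections. ∎

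With Lemma B.1, this proves alternative 2 of Lemma 6.4 at both levels.

**Lemma B.4.** *Let $I$ be a set of $m'+1$ indices of pairs that fool $(s',r',w')$, and let $i_0=\min I$. If the layer of $u$ is outside $[i_0,\max I]$, then $B$ gives $u$ the same embedding in $G$ and $G(e_{i_0})$.*

*Proof.* For each $i\in I$, fix an isomorphism $\varphi_i:G(e_i)\to G(e_{i_0})$ from Lemma B.1. It fixes $u$.

A marking $T$ of size at most $m'$ misses some layer in $I$. Let $i$ be the first such layer. By Lemma B.3,
$$(G^T,u)\equiv_{w'}(G(e_i)^T,u)\cong(G(e_{i_0})^{\varphi_i(T)},u).$$
The map $T\mapsto\varphi_i(T)$ preserves the number of marks in each layer, so $i$ can be recovered from the image. It is therefore a size-preserving bijection between the markings of the two graphs. ∎

Taking $u=o$ and applying Lemma B.1 proves alternative 1 at node level.

## C Adjustments for graph classification

It remains to prove alternative 1 at graph level. Among $2m'+2$ fooling pairs, let $I$ contain the first $m'+1$ indices and $J$ the last $m'+1$. The intervals spanned by $I$ and $J$ are disjoint, so every layer $j$ lies outside at least one of them.

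Apply Lemma B.4 with that index set, followed by the layer-preserving isomorphism to $H$. This gives an embedding-preserving bijection from layer $j$ of $G$ to layer $j$ of $H$. Taking the union over all $j$ shows that the graph embeddings are equal. This completes the proof of Lemma 6.4. ∎

## D Further proofs for Section 6.4

*Proof of Theorem 6.6.* For $a\in\{0,\dots,n\}^n$, build a graph with a center $o$ adjacent to nodes $c_1,\dots,c_n$. Join each $c_i$ to all nodes of $n$ private six-node *blocks*. Of these blocks, $a_i$ consist of two triangles, and the others are 6-cycles. The whole graph is the 3-hop neighborhood of $o$.

A block node lies in three triangles in the first type of block, and in two triangles in the second. The center lies in none. Hence, under $S_3$, node $c_i$ learns $a_i$ in one round, and $o$ learns the multiset of the $a_i$ in the next.

Consider a marking of size at most $k$. Its *core* consists of $o$, the blocks that contain marks, and those $c_i$ that are marked or own such a block. The *type* of the core is its isomorphism type, respecting $o$, the marks and the blocks.

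The 1-WL color of $o$ depends only on $n$ and this type. Indeed, treating each unmarked block as one class and all other nodes as singletons gives an equitable partition. Its parameters do not depend on the types of the unmarked blocks.

Fix a core type containing $p$ of the nodes $c_i$. Suppose that in the core, the $j$-th of them owns $f_j$ blocks of the first type and $g_j$ of the second. Counting embeddings and dividing by automorphisms shows that the number of markings of this type is a constant, independent of $a$, times
$$\sum_{i_1,\dots,i_p\ \text{distinct}}\ \prod_{j=1}^p\binom{a_{i_j}}{f_j}\binom{n-a_{i_j}}{g_j}.$$
This is a symmetric polynomial in $a$ of degree at most $\sum_j(f_j+g_j)\le k$. Hence the embedding of $o$ under $M_k$ depends only on $n$ and the power sums $\sum_i a_i^d$ for $d=1,\dots,k$.

We finish with the classical pigeonhole argument for the Prouhet–Tarry–Escott problem. There are $\binom{2n}{n}\ge2^n$ possible multisets, but at most $(n+1)^{k(k+3)/2}$ vectors of power sums. For some $n=O(k^2\log k)$, two different multisets therefore have the same power sums. Their graphs have $1+n+6n^2$ nodes. ∎

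*Proof of Theorem 6.7.* Build the chain from $2^{k+1}-1$ copies of $\mathrm{Lollipop}(1,0)$. By Lemma B.2, $S_3$ distinguishes $G$ and $H$.

We prove the following by induction on $d$. Let $\bar u$ be a sequence of individualized nodes, and let $I\subseteq\{1,\dots,q\}$ be an interval of at least $2^{d+1}-1$ layers that avoids $\bar u$. Then, for each $i\in I$, the depth-$d$ trees of $(G,\bar u)$ and $(G(e_i),\bar u)$ are isomorphic.

Lemma B.3, with a separate color for each position of $\bar u$, shows that the histograms agree. This settles $d=0$, and it shows that both searches select the same color class.

Let $d\ge1$ and fix a layer $j$. The set $I\setminus\{j\}$ contains an interval $I'$ of at least $2^d-1$ layers. Choose $i'\in I'$, and let $\varphi:G(e_{i'})\to G(e_i)$ be given by Lemma B.1. It fixes $\bar u$ and preserves layer $j$.

For $x$ in layer $j$, Lemma B.3 shows that $x$ in $G$ and $\varphi(x)$ in $G(e_i)$ have the same refined color. By the induction hypothesis for $I'$, individualizing these nodes gives isomorphic trees of depth $d-1$. Combining these maps over all layers pairs up the branches of the two searches.

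The theorem is the case $d=k$ with $\bar u$ empty. ∎
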